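\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ER}{\mathrm{ER}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\las}{\mathrm{las}_2^+}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\con}{con}

\begin{document}

\title{Limits of doubly nonnegative bounds for Erd\H{o}s--R\'enyi polarity graphs: the $\vartheta'$-function and the second Lasserre level}
\author{Claude}
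\date{Autonomous unpublished manuscript}

\begin{abstract}
Using Jordan symmetry reduction, Brosch and de Klerk computed Schrijver's bound $\vartheta'$ on the stability number of the Erd\H{o}s--R\'enyi polarity graph $\ER(q)$ for the odd primes $q\leq 97$. Their values lie only slightly below the eigenvalue bound of Godsil and Newman. We show how little can be gained for larger $q$. For every odd prime power $q$ we prove $\vartheta'(\ER(q))\leq\vartheta(\ER(q))\leq 1+(q^2+q)/(\sqrt q+1)$, with equality throughout if $q$ is a square. For all odd $q$, the value of $\vartheta$ is within $O(1)$ of this expression, and that of $\vartheta'$ is within $O(q^{1/4})$. Hence neither improves any of the three terms $q^{3/2}-q+2\sqrt q$ of the eigenvalue bound. We also prove that the second level of the Lasserre hierarchy, even with nonnegativity constraints, has value at least $q^{3/2}-O(q^{4/3})$ for every prime power $q$.
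\end{abstract}
\begin{keyword}
Stable set problem \sep Semidefinite programming \sep Polarity graph \sep Jacobi sums \MSC{90C22\sep 05C69\sep 11T24}
\end{keyword}
\maketitle

\section{Introduction}
This paper is concerned with the strength of doubly nonnegative relaxations of the stable set problem on a classical family of graphs. For a prime power $q$, the Erd\H{o}s--R\'enyi graph $\ER(q)$ has the points of the projective plane $\mathrm{PG}(2,q)$ as its vertices, and its edges join distinct orthogonal points. We consider two upper bounds on its stability number $\alpha$.

The first is Schrijver's $\vartheta'$-function \cite{Schrijver},
\begin{align}\label{thetaPrime}
 \vartheta'(G)=\max\enspace&\langle J,X\rangle\\
 \text{s.t.}\enspace&\tr(X)=1,\nonumber\\
 &X_{ab}=0\text{ for all edges }ab,\nonumber\\
 &X\geq0,\quad X\succeq0,\nonumber
\end{align}
where $J$ is the all-ones matrix. Without the entrywise condition $X\geq0$ one obtains the Lov\'asz number $\vartheta(G)$ \cite{Lovasz}.

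The second is level two of the Lasserre hierarchy \cite{Lasserre}, also called the degree four sum-of-squares bound, strengthened by nonnegativity. It has a variable $y_S$ for each set $S$ of at most four vertices:
\begin{align}\label{lasserre}
 \las(G)=\max\enspace&\textstyle\sum_a y_{\{a\}}\\
 \text{s.t.}\enspace&y_\emptyset=1,\nonumber\\
 &y_S=0\text{ if $S$ is not stable},\nonumber\\
 &y\geq0,\quad (y_{S\cup T})_{|S|,|T|\leq2}\succeq0.\nonumber
\end{align}
One has $\alpha\leq\las\leq\vartheta'\leq\vartheta$. The bound $\las$ is also at least as strong as the usual semidefinite bounds based on triples of vertices; see \cite{GLV}.

The order of $\alpha(\ER(q))$ is $q^{3/2}$, but for odd $q$ the constructions do not match the leading constant of the upper bounds. They give about $\frac12q^{3/2}$ for squares and about $0.19\,q^{3/2}$ for non-squares; see Mubayi and Williford \cite{MW} and Mattheus, Pavese and Storme \cite{MPS}. Godsil and Newman \cite{GN} proved $\alpha(\ER(q))\leq\EV(q)$, where $\EV(q)$ is the positive root $s$ of $s^2=(q-\sqrt q+1)(s\sqrt q+q+1)$. Thus
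\begin{equation}\label{EV}
 \EV(q)=q^{3/2}-q+2\sqrt q+O(q^{-1/2}).
\end{equation}
De Klerk, Newman, Pasechnik and Sotirov \cite{KNPS} showed that $\vartheta(\ER(q))\leq\EV(q)$, and computed $\vartheta$ and $\vartheta'$ for instances up to $q=31$. Brosch and de Klerk \cite{BdK} reached $q=97$ by Jordan symmetry reduction. In their table, $\EV(q)-\vartheta'(\ER(q))$ moves irregularly between $0.48$ and $1.34$.

Lower bounds on the second Lasserre level have mostly been proved for random graphs \cite{HKP,RS}. The closest result for explicit graphs that we know of is due to Kunisky and Yu \cite{KY}. For the Paley graph of prime order $p$ they prove the lower bound $\Omega(p^{1/3})$, and they give numerical evidence that the second level improves the exponent of the eigenvalue bound $p^{1/2}$. We will see that for $\ER(q)$ it does not improve even the leading constant.

\subsection*{Outline and contributions of this paper}
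Section \ref{sec:prelim} collects the facts on conics and character sums that we need. In Section \ref{sec:theta} we compare $\vartheta$ and $\vartheta'$, for odd $q$, with
\begin{equation}\label{U}
 U(q)=1+\frac{q^2+q}{\sqrt q+1}=q^{3/2}-q+2\sqrt q-1+\frac{2}{\sqrt q+1}.
\end{equation}
Both are at most $U(q)$, and both equal $U(q)$ if $q$ is an odd square. For all odd $q$ we have $\vartheta\geq U(q)-O(1)$ and $\vartheta'\geq U(q)-O(q^{1/4})$ (Corollary \ref{cor:theta}). In Section \ref{sec:las} we construct a feasible solution of \eqref{lasserre} of value $q^{3/2}-O(q^{4/3})$, for $q$ of either parity (Theorem \ref{thm:las}). That section is independent of Section \ref{sec:theta} and uses no character sums.

\section{Preliminaries on polarity graphs and Jacobi sums}\label{sec:prelim}
Throughout, $r=\sqrt q$, and the constants in $O(\cdot)$ are absolute. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\circ$ is the entrywise product.

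\subsection{The geometry of $\ER(q)$}
We write $a\sim b$, and call $b$ a \emph{neighbour} of $a$, if the points $a$ and $b$ are orthogonal. Here $a=b$ is allowed. The $q+1$ points with $a\sim a$ are called \emph{absolute}, and $R$ denotes the set of the other $q^2$ points.

Let $A$ be the $0/1$-matrix of the relation $\sim$. It is an incidence matrix of the plane, so
\begin{equation}\label{plane}
 A\one=(q+1)\one,\qquad A^2=qI+J.
\end{equation}
In particular, the eigenvalues of $A$ on $\one^\perp$ are $\pm r$. Two distinct points $a,b$ have exactly one common neighbour, which we denote by $m(a,b)$. Consequently
\begin{equation}\label{noC4}
 a\sim b\sim c\sim d\sim a\quad\Longrightarrow\quad a=c\ \text{ or }\ b=d.
\end{equation}

Now let $q$ be odd, and let $\phi$ be the quadratic character of $\F_q$. Up to a scalar factor, all nondegenerate ternary quadratic forms over $\F_q$ are equivalent. We may therefore represent points by nonzero binary forms $u(x)=u_0x_1^2+2u_1x_1x_2+u_2x_2^2$, with orthogonality taken with respect to $\Delta(u)=u_1^2-u_0u_2$. The form $u$ has $1+\phi(\Delta(u))$ zeros on the projective line.

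The values $0,1,-1$ of $\phi(\Delta(u))$ divide the points into the conic $\cC$ of absolute points, the set $\cE$ of $q(q+1)/2$ \emph{external} points, and the set $\cI$ of $q(q-1)/2$ \emph{internal} points. The numbers of neighbours are as follows \cite[Chapter 8]{Hirschfeld}:
\begin{equation}\label{quotient}
\begin{array}{c|ccc}
 &\text{in }\cC&\text{in }\cE&\text{in }\cI\\\hline
 \text{point of }\cC&1&q&0\\
 \text{point of }\cE&2&(q-1)/2&(q-1)/2\\
 \text{point of }\cI&0&(q+1)/2&(q+1)/2
\end{array}
\end{equation}

\subsection{The angles of Jacobi sums}
Let $q\geq5$ be odd, and extend all multiplicative characters by $\psi(0)=0$. Let $\Psi$ be the set of the $q-3$ characters $\psi$ for which $\psi^2$ is nontrivial. With $\eta$ the canonical additive character, we define the Gauss and Jacobi sums
\[
 \tau(\psi)=\sum_{x\in\F_q}\psi(x)\eta(x),\qquad \cJ(\psi)=\sum_{y\in\F_q}\psi(y)\phi(1-y).
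\]
For $\psi\in\Psi$, the standard identities \cite[Chapter 5]{LN} give
\begin{equation}\label{jacobi}
 \cJ(\psi)=\frac{\tau(\psi)\tau(\phi)}{\tau(\psi\phi)},\qquad |\cJ(\psi)|=r,\qquad \cJ(\psi\phi)=\phi(-1)\overline{\cJ(\psi)}.
\end{equation}
The last equation follows from the first two and $\tau(\phi)^2=\phi(-1)q$.

\begin{defn}
The \emph{angle} $\omega_\psi\in(-\pi,\pi]$ of $\psi\in\Psi$ is given by $\psi(-1)\cJ(\psi)=re^{\im\omega_\psi}$. We put $\delta_q=\min_{\psi\in\Psi}|\omega_\psi|$.
\end{defn}

We use two known estimates. The first is a case of Weil's bound.

\begin{prop}[see Theorem 5.41 in \cite{LN}]\label{prop:weil}
If $\chi$ is a nontrivial multiplicative character and $Q\in\F_q[t]$ is quadratic with $Q(0)\neq0$, then $\left|\sum_t\chi(t)\phi(Q(t))\right|\leq2r$.
\end{prop}

The second is Katz's bound for hypergeometric sums, in the case of $k$ trivial and $k$ quadratic characters.

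\begin{prop}[see Theorem 8.4.2 in \cite{Katz}]\label{prop:katz}
For $k\geq1$ and $t\in\F_q^*$, the sum
\[
 H_k(t)=\sum_{\substack{x,y\in(\F_q^*)^k\\x_1\cdots x_k=t\,y_1\cdots y_k}}\eta\Big(\sum_l x_l-\sum_l y_l\Big)\phi(y_1\cdots y_k)
\]
satisfies $|H_k(t)|\leq kq^{k-1/2}$.
\end{prop}

The following consequences are standard; we include the short derivation.

\begin{cor}\label{cor:angles}
There is a constant $C$ such that every arc of the unit circle of length at least $Cq^{-1/4}$ contains a point $e^{\im\omega_\psi}$. In particular $\delta_q=O(q^{-1/4})$. If $q$ is a square, then $\delta_q=0$.
\end{cor}
\begin{proof}
By \eqref{jacobi} we have $e^{\im\omega_\psi}=r^{-3}\psi(-1)\tau(\phi)\tau(\psi)\overline{\tau(\psi\phi)}$. Summing over all multiplicative characters gives
\[
 \sum_\psi\Big(\psi(-1)\tau(\psi)\overline{\tau(\psi\phi)}\Big)^k=(q-1)H_k\big((-1)^k\big).
\]
After removing the two characters outside $\Psi$, we obtain $\left|\sum_{\psi\in\Psi}e^{\im k\omega_\psi}\right|\leq kr+2$. By the Erd\H{o}s--Tur\'an inequality \cite[Chapter 2]{KN}, the proportion of the angles in an arc differs from its normalized length by
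\[
 O\Big(\frac1L+\sum_{k=1}^L\frac{kr+2}{k(q-3)}\Big)=O\Big(\frac1L+\frac Lr\Big)
\]
for every positive integer $L$. The choice $L=\lceil q^{1/4}\rceil$ proves the first claim.

Let $q$ be a square, and let $x_0\neq0$ have trace zero over $\F_r$. The sum of $\eta$ over a coset of $\F_r^*$ is $r-1$ for the coset of $x_0$, and $-1$ for every other coset. So $\tau(\psi)=r\psi(x_0)$ for each nontrivial $\psi$ that is trivial on $\F_r^*$, which is Stickelberger's evaluation. The characters trivial on $\F_r^*$ form a group of order $r+1\geq4$ that contains $\phi$. This group thus contains some $\psi\in\Psi$, and for it $\cJ(\psi)=r$ and $\psi(-1)=1$.
\end{proof}

\section{Bounding the $\vartheta'$-function from both sides}\label{sec:theta}
In this section $q$ is odd and $U=U(q)$. Both bounds are built around the vector
\[
 \xi=\one_{\cC}+\frac{2r}{(r+1)^2}\one_{\cI},\qquad\text{which satisfies}\qquad \one^T\xi=q+1+\frac{r^3(r-1)}{r+1}=U.
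\]
Like the stable sets of \cite{MPS}, it uses the whole conic and no external point.

\subsection{An upper bound in closed form}
\begin{thm}\label{thm:upper}
For every odd prime power $q$ we have $\vartheta(\ER(q))\leq U(q)$.
\end{thm}
\begin{proof}
Let $\Lambda$ be the diagonal matrix with entries $r/(r+1)$ on $\cC$ and $1$ on $R$. Since $A\succeq-rI$, the matrix
\[
 N=\Lambda\Big(I+\frac1rA\Big)\Lambda+\frac1{r+1}\mathrm{Diag}(\one_{\cC})
\]
is positive semidefinite. Its diagonal entries are $1$. Off the diagonal it equals $1/(r+1)$ on the edges that meet $\cC$, it equals $1/r$ on the other edges, and it is zero elsewhere. By \eqref{quotient}, the entries of $N\xi$ on $\cC$, $\cE$ and $\cI$ are
\[
 1,\qquad \frac2{r+1}+\frac{q-1}{(r+1)^2}=1,\qquad \frac{2r+q+1}{(r+1)^2}=1.
\]
Hence $N\xi=\one$, and for every vector $w$ the Cauchy--Schwarz inequality gives
\[
 (\one^Tw)^2=(\xi^TNw)^2\leq(\xi^TN\xi)(w^TNw)=U\,w^TNw.
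\]
So $J\preceq UN$, and every feasible $X$ satisfies $\langle J,X\rangle\leq U\langle N,X\rangle=U$.
\end{proof}

Table \ref{tab} compares this bound with some of the computed values.

\begin{table}[h!]
\centering\small
\begin{tabular}{|r|r|r|r|}
\hline
$q$&$\vartheta'(\ER(q))$&$U(q)$&$\EV(q)$\\\hline
13&40.509&40.518&41.025\\
23&96.240&96.241&96.858\\
47&287.772&288.182&288.907\\
67&496.438&497.007&497.775\\
83&690.583&690.585&691.375\\
97&877.075&877.221&878.027\\\hline
\end{tabular}
\caption{The bound \eqref{U}, next to values of $\vartheta'$ and $\EV$ from \cite[Table 4]{BdK}.}\label{tab}
\end{table}

\subsection{Positive semidefinite matrices from characters}
A pair of distinct points of $R$ has one of the \emph{types} $\cE\cE$, $\cE\cI$, $\cI\cI$, which we always list in this order. Put
\[
 M=\frac{q(q^2-1)}2,\qquad b(\kappa)=(\kappa-\kappa^2,\ \kappa^2-1,\ -\kappa-\kappa^2).
\]
The sums in the next proof are matrix coefficients of principal series representations of $\mathrm{PGL}(2,q)$. For internal points they are familiar from the finite upper half plane graphs, as is their estimation by Weil's bound \cite{Terras}.

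\begin{prop}\label{prop:gram}
Let $\psi\in\Psi$, $\omega=\omega_\psi$ and $\kappa=\cos\omega$. There is a real matrix $G_\psi\succeq0$, supported on $R\times R$, such that:
\begin{enumerate}
\item $\tr(G_\psi)=M$;
\item its entries on the edges of the three types are the coordinates of $r\,b(\kappa)$;
\item its off-diagonal entries of the three types have absolute value at most $r(1-\kappa)$, $r|\sin\omega|$ and $r(1+\kappa)$, respectively.
\end{enumerate}
\end{prop}
\begin{proof}
Fix a non-square $\nu$, and represent each point of $R$ by a form $u$ with $d_u:=\Delta(u)\in\{1,\nu\}$. Let $\chi=\psi^2$, and let $x$ run over fixed representatives of the $q+1$ points of the projective line. The Hermitian matrix
\[
 \Gamma_{uv}=\sum_x\chi(u(x))\overline{\chi(v(x))}
\]
is positive semidefinite. Its diagonal entries are $q-1$ on $\cE$ and $q+1$ on $\cI$, so they sum to $M$ on each of the two classes.

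Let $u\neq v$. The term of $x$ in $\Gamma_{uv}$ equals the sum of $\chi(t)$ over all $t\neq0$ with $(u-tv)(x)=0$. This also holds if $u(x)=v(x)=0$, because $\chi$ is nontrivial. Counting the zeros of $u-tv$, we get
\[
 \Gamma_{uv}=\sum_t\chi(t)\big(1+\phi(\Delta(u-tv))\big)=\sum_t\chi(t)\phi(\Delta(u-tv)).
\]
Thus $|\Gamma_{uv}|\leq2r$ by Proposition \ref{prop:weil}.

If $u\sim v$, then $\Delta(u-tv)=d_u+t^2d_v$. We substitute $s=t^2$ and then $s=-yd_u/d_v$, and use \eqref{jacobi}:
\begin{align*}
 \Gamma_{uv}&=\sum_s(1+\phi(s))\psi(s)\phi(d_u+sd_v)\\
 &=\phi(d_u)\psi(-d_u/d_v)\big(\cJ(\psi)+\phi(-d_ud_v)\cJ(\psi\phi)\big)\\
 &=r\,\phi(d_u)\psi(d_u/d_v)\big(e^{\im\omega}+\phi(d_ud_v)e^{-\im\omega}\big).
\end{align*}
For the three types this is $2r\kappa$, $2\im r\overline{\psi(\nu)}\sin\omega$ (where $u\in\cE$), and $-2r\kappa$.

Put $\zeta_u=\im\psi(\nu)\sin(\omega/2)$ for $u\in\cE$ and $\zeta_u=\cos(\omega/2)$ for $u\in\cI$. Let $G_\psi$ be the real part of the positive semidefinite matrix $(\zeta_u\overline{\zeta_v}\,\Gamma_{uv})$. The three claims now follow from the half-angle formulas.
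\end{proof}

\subsection{The lower bound}
\begin{thm}\label{thm:lower}
For odd prime powers $q\geq5$ we have
\[
 \vartheta(\ER(q))\geq U(q)-O(\delta_q^2\sqrt q),\qquad \vartheta'(\ER(q))\geq U(q)-O(\delta_q\sqrt q).
\]
In particular, both equal $U(q)$ if $\delta_q=0$.
\end{thm}
\begin{proof}
Define the linear function $\ell(X)=U\tr(X)-\langle J,X\rangle$. If $X\succeq0$ is nonzero and vanishes on all edges, then $\vartheta\geq U-\ell(X)/\tr(X)$. If also $X\geq0$, the same holds for $\vartheta'$. We construct such a matrix in three steps. Write $\delta=\delta_q$, choose $\psi_0$ with $|\omega_{\psi_0}|=\delta$, and put $\kappa_0=\cos\delta$.

\emph{Step 1: the main term.} Let
\[
 X_1=\lambda\,\xi\xi^T+G_{\psi_0},\qquad \lambda=\frac{(r+1)^4}{2r}.
\]
The first summand equals $2r$ on $\cI\times\cI$ and vanishes in the rows of $\cE$. Since $M=(q+1)|\cI|$,
\[
 \tr(X_1)=\lambda(q+1)+(r+1)^2|\cI|=\lambda U.
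\]
Moreover $\langle J,X_1\rangle\geq\lambda U^2$, so $\ell(X_1)\leq0$.

The matrix $X_1$ vanishes on the edges that meet $\cC$, as their other end is in $\cE$. Since $b(1)=(0,0,-2)$, its values on the other edges are given by $r(b(\kappa_0)-b(1))$. By Proposition \ref{prop:gram}, only entries of type $\cE\cE$ or $\cE\cI$ can be negative, and these are $O(r\delta)$.

If $\delta=0$, then $X_1$ is therefore nonnegative and zero on all edges, and we are done. So assume $\delta>0$. We may also assume that $q$ is large.

\emph{Step 2: correcting the edges.} By Corollary \ref{cor:angles} there are $\psi_1,\psi_2,\psi_3\in\Psi$ for which the numbers $\kappa_k=\cos\omega_{\psi_k}$ tend to $1,0,-1$ as $q\to\infty$. For a constant $C_1$, consider the linear system
\begin{equation}\label{system}
 \sum_{k=1}^3\mu_k\,b(\kappa_k)=-(1,1,1)-\frac{b(\kappa_0)-b(1)}{C_1\delta^2}.
\end{equation}
The vectors $b(\kappa_k)$ tend to $(0,0,-2)$, $(0,-1,0)$ and $(-2,0,0)$, and the last term is $O(1/C_1)$. We can thus fix $C_1$ so that, for all large $q$, the system has a positive solution close to $(\frac12,1,\frac12)$. Every $b(\kappa)$ has inner product $-2$ with $(1,2,1)$, so \eqref{system} implies $\mu_1+\mu_2+\mu_3=2$. Let
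\[
 X_2=r\,\one_R\one_R^T+\sum_{k=1}^3\mu_kG_{\psi_k},\qquad X=X_1+C_1\delta^2X_2.
\]
Then $X\succeq0$, and $X$ vanishes on all edges by \eqref{system}.

We have $\tr(X_2)=r^5+2M\leq r^5(r+1)$ and $\langle J,X_2\rangle\geq r^9$. Together with $(r+1)U=r^4+r^2+r+1$, this gives $\ell(X_2)\leq O(r^7)$. As $\tr(X)\geq M\geq r^6/3$, we conclude that $\ell(X)/\tr(X)\leq O(r\delta^2)$. This proves the bound for $\vartheta$.

\emph{Step 3: correcting the signs.} The negative entries of $X$ occur only at distinct non-adjacent points of $R$, and they are at least $-C_2r\delta$ for a constant $C_2$. Let $X_3$ agree with $J-A+rI$ on $R\times R$ and be zero elsewhere. By \eqref{plane}, $X_3\succeq0$. It vanishes on all edges and equals $1$ at distinct non-adjacent points of $R$. Hence $X'=X+C_2r\delta X_3$ is doubly nonnegative and vanishes on all edges. Finally,
\[
 \ell(X_3)\leq U(r+1)q^2-q^4+q^2(q+1)=O(r^6),
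\]
and so $\ell(X')/\tr(X')\leq O(r\delta)$.
\end{proof}

Combining Theorems \ref{thm:upper} and \ref{thm:lower} with Corollary \ref{cor:angles} gives our first main result.

\begin{cor}\label{cor:theta}
If the odd prime power $q$ is a square, then
\[
 \vartheta'(\ER(q))=\vartheta(\ER(q))=1+\frac{q^2+q}{\sqrt q+1}.
\]
For all odd prime powers $q$,
\[
 U(q)-O(1)\leq\vartheta(\ER(q))\leq U(q),\qquad U(q)-O(q^{1/4})\leq\vartheta'(\ER(q))\leq U(q).
\]
\end{cor}

By \eqref{EV} and \eqref{U}, the difference $\EV(q)-U(q)$ tends to $1$. For odd $q$, the gain over the eigenvalue bound is therefore bounded for $\vartheta$ and is $O(q^{1/4})$ for $\vartheta'$. Along the odd squares both gains tend to $1$.

\section{Extension to the second level of the Lasserre hierarchy}\label{sec:las}
We now let $q$ be any prime power, and turn to the program \eqref{lasserre}.

\subsection{The feasible solution}
For a set $S=\{a,b,c,d\}$ of four points, let $\col(S)$ be $1$ if the points are collinear, that is, if they have a common neighbour, and $0$ otherwise. Let
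\[
 \con(S)=A_{m(a,b),m(c,d)}+A_{m(a,c),m(b,d)}+A_{m(a,d),m(b,c)}.
\]
This counts the splittings of $S$ into two pairs that span conjugate lines. For a constant $C_0$, to be fixed at the end, put
\[
 \varepsilon=C_0r^{-1/3},\qquad p_k=\frac{1-k\varepsilon}{r+1}\quad(k=1,2,3).
\]
We always assume that $q$ is large in terms of $C_0$. For stable sets $S\subseteq R$ define
\begin{equation}\label{moments}
 y_S=\frac13\sum_{k=1}^3p_k^{|S|}+
 \begin{cases}0&\text{if }|S|\leq3,\\[2pt]
 \dfrac{3\col(S)}{\varepsilon r^5}+\dfrac{4\con(S)}{r^6}&\text{if }|S|=4,\end{cases}
\end{equation}
and let $y_S=0$ for all other sets.

\begin{rem}
Moments that depend only on the size of a stable set go back to Feige and Krauthgamer \cite{FK}. Kelner observed that they are too weak at degree four for random graphs. They were repaired in \cite{HKP,RS} by a correction of the fourth moments, and our term $\col$ is the analogue of that correction. The term $\con$ is what allows us to take $p_k$ asymptotically equal to $1/r$, with no loss of a constant factor. Both terms count embedded trees, as do the extensions of pseudomoments on the hypercube in \cite{MRX,Kunisky}.
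\end{rem}

Only the semidefinite constraint of \eqref{lasserre} needs proof. Call an ordered pair $(a,b)$ \emph{free} if $a,b\in R$ are distinct and non-adjacent. Let $L$ be the linear functional with $L(\prod_{a\in S}x_a)=y_S$, where $x_a^2=x_a$. We must show that $L(F^2)\geq0$ for all
\[
 F=f_0+F_1+F_2,\qquad F_1=\sum_ag_ax_a,\qquad F_2=\sum_{a,b}f_{ab}x_ax_b,
\]
where $f_0$ is a real number, the vector $g$ is supported on $R$, and the symmetric matrix $f$ is supported on the free pairs. We fix such an $F$ and put
\[
 h=f\one,\quad \sigma=\one^Tf\one,\quad Y=Af,\quad z=\mathrm{diag}(AfA),\quad W=A\circ(AfA).
\]
Thus $z_i$ is the sum of $f_{ab}$ over the free pairs with $m(a,b)=i$. The diagonal of $Y$ is zero, and \eqref{plane} gives
\begin{equation}\label{normY}
 \|Y\|^2=q\|f\|^2+\|h\|^2.
\end{equation}

\subsection{The uncorrected moments}
Let $L_p$ be the functional with moments $p^{|S|}$ on the stable sets $S\subseteq R$, and zero on all other sets. Write
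\begin{gather*}
 D=I+A,\qquad K=I-pD,\qquad \Phi(X)=\tr(XKXK),\\
 P(p)=f_0+p\,\one^Tg+p^2\sigma,\qquad v=g+2ph,\qquad T=\sum_{b,c}A_{bc}Y_{bc}Y_{cb}.
\end{gather*}

\begin{prop}\label{prop:identity}
For every $p$ we have
\[
 L_p(F^2)=P(p)^2+p\,v^TKv+2p^3v^Tz+2p^2\Phi(f)-4p^4T.
\]
\end{prop}
\begin{proof}
For $a,b\in R$, the number $1-D_{ab}$ is $1$ if $(a,b)$ is free and $0$ otherwise. If $(a,b)$ is free, then $D_{ac}D_{bc}=A_{ac}A_{bc}$ for all $c$. Sorting the terms by the number of distinct points, we find
\begin{align*}
 L_p(F_1^2)&=p\|g\|^2+p^2\big((\one^Tg)^2-g^TDg\big),\\
 L_p(F_1F_2)&=2p^2g^Th+p^3\big(\sigma\,\one^Tg-2g^TDh+g^Tz\big),\\
 L_p(F_2^2)&=2p^2\|f\|^2+4p^3\big(\|h\|^2-\tr(fDf)\big)+p^4\Sigma,
\end{align*}
where
\[
 \Sigma=\sum_{a,b,c,d}f_{ab}f_{cd}(1-D_{ac})(1-D_{ad})(1-D_{bc})(1-D_{bd}).
\]
We expand this product. Up to sign, each of the four single factors contributes $h^TDh$. The two products like $D_{ac}D_{bd}$ each contribute $\tr(fDfD)$, and the four like $D_{ac}D_{bc}$ each contribute $h^Tz$. The four products like $D_{ac}D_{bc}D_{bd}=A_{ac}A_{bc}A_{bd}$ each contribute $T$. The product of all four factors vanishes by \eqref{noC4}. Hence
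\[
 \Sigma=\sigma^2-4h^TDh+2\tr(fDfD)+4h^Tz-4T.
\]
The claim follows by collecting terms, using $L_p(F_1+F_2)=p\,\one^Tg+p^2\sigma$.
\end{proof}

Let $p\in\{p_1,p_2,p_3\}$, and put $K_0=K+\rho J$ with $\rho=p(q+1)/(q^2+q+1)\leq r^{-3}$. The eigenvalues of $K_0$ are $1-p$ and $1-p\pm pr$, so $\varepsilon I\preceq K_0\preceq2I$. Substituting $K=K_0-\rho J$ gives, for every symmetric matrix $X$,
\begin{equation}\label{Kbounds}
 v^TKv\geq\varepsilon\|v\|^2-r^{-3}(\one^Tv)^2,\qquad \Phi(X)\geq\varepsilon^2\|X\|^2-4r^{-3}\|X\one\|^2.
\end{equation}

The direct estimate $T\leq\|Y\|^2$ would lose a term of order $p^2\|f\|^2$, far more than \eqref{Kbounds} provides. The next result replaces this loss by a multiple of $\|W\|^2$, which the term $\con$ will supply.

\begin{prop}\label{prop:edge}
For $p\in\{p_1,p_2,p_3\}$ we have
\[
 2p^2\Phi(f)-4p^4T\geq2\varepsilon^2p^2\|f\|^2-8p^6\|W\|^2-O(r^{-5})\big(\|h\|^2+\|z\|^2\big).
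\]
\end{prop}
\begin{proof}
The matrix $B=A\circ(Y+Y^T)$ is symmetric, has zero diagonal, and is supported on the edges. It satisfies $4T\leq\|B\|^2$ and $\langle f,B\rangle=0$. We have $\sum_cA_{bc}Y_{bc}=z_b$ and $\sum_cA_{bc}Y_{cb}=(A^2f)_{bb}=h_b$, so $B\one=z+h$. Since $K=(1-p)I-pA$,
\begin{equation}\label{cross}
 \langle KfK,B\rangle=-p(1-p)\|B\|^2+p^2\langle W,B\rangle.
\end{equation}

Next we bound $\Phi(B)$. For fixed $b$, each neighbour $c\neq b$ of $b$ has exactly one common neighbour with $b$. So the principal submatrix of $A$ on these points $c$ has row sums at most $1$, and
\[
 |\tr(BAB)|=\Big|\sum_b\sum_{c,c'}B_{bc}A_{cc'}B_{bc'}\Big|\leq\|B\|^2.
\]
By \eqref{noC4}, only terms with $a=c$ or $b=d$ occur in $\tr(BABA)=\sum B_{ab}A_{bc}B_{cd}A_{da}$. This sum therefore equals $2\|B\one\|^2-\|B\|^2$. As $(1-p)^2+2p(1-p)\leq1$, we obtain
\begin{equation}\label{PhiB}
 \Phi(B)\leq\|B\|^2+2p^2\|z+h\|^2.
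\end{equation}

Now apply \eqref{Kbounds} to $X=f+pB$, for which $\|X\|\geq\|f\|$ and $X\one=h+p(z+h)$. With \eqref{cross} and \eqref{PhiB} this yields
\begin{align*}
 \Phi(f)&=\Phi(f+pB)-2p\langle KfK,B\rangle-p^2\Phi(B)\\
 &\geq\varepsilon^2\|f\|^2+p^2(1-2p)\|B\|^2-2p^3\langle W,B\rangle-O(r^{-3})\big(\|h\|^2+\|z\|^2\big).
\end{align*}
We multiply by $2p^2$ and subtract $4p^4T\leq p^4\|B\|^2$. Since $p\leq1/8$, the terms that involve $B$ add up to at least
\[
 \tfrac12p^4\|B\|^2-4p^5\langle W,B\rangle\geq-8p^6\|W\|^2.\qedhere
\]
\end{proof}

\subsection{The two correction terms}
Two free pairs \emph{clash} if a point of one is equal or adjacent to a point of the other. Otherwise they form a stable set $S=\{a,b,c,d\}$ of size four. We write $\sum^*$ for the sum over all free pairs $(a,b)$ and $(c,d)$ that do not clash.

\begin{prop}\label{prop:corr}
We have
\begin{align}
 \sideset{}{^*}\sum f_{ab}f_{cd}\col(S)&\geq\|z\|^2-O(q)\|f\|^2,\label{colbound}\\
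 \sideset{}{^*}\sum f_{ab}f_{cd}\con(S)&\geq2\|W\|^2-O\big(q\|f\|^2+\|h\|^2+r\|z\|^2\big).\label{conbound}
\end{align}
\end{prop}
\begin{proof}
In each case we sum over all free pairs, and then subtract the clashing ones. Call a symmetric matrix indexed by the free pairs \emph{negligible} if its absolute row sums are $O(q)$. Its quadratic form at $f$ is then $O(q)\|f\|^2$. We use the following fact repeatedly.
\begin{itemize}
\item[($\ast$)] If $a\in R$ and $i\sim a$, then the only neighbours $c$ of $i$ with $D_{ac}\neq0$ are $a$ and $m(a,i)$.
\end{itemize}

\emph{Collinear sets.} The sum of $f_{ab}f_{cd}$ over all free pairs with $m(a,b)=m(c,d)$ is $\|z\|^2$. Fix $(a,b)$. If such a pair $(c,d)$ clashes with it, then by ($\ast$) one of $c,d$ is among four fixed points, and the other is a neighbour of $m(a,b)$. So the clashing part is negligible, which proves \eqref{colbound}.

\emph{The first summand of $\con$.} Put $i=m(a,b)$ and $j=m(c,d)$. The sum of $f_{ab}f_{cd}A_{ij}$ over all free pairs is $z^TAz\geq-r\|z\|^2$.

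Suppose that $i\sim j$ and that the pairs clash. If they share a point, say $c=a$, then $j=m(a,i)$ and $d\sim j$. For fixed $(a,b)$ this leaves $O(q)$ choices. If two of their points are adjacent, say $a\sim c$, then \eqref{noC4}, applied to $a,i,j,c$, gives $i=c$ or $j=a$.

Conversely, each of the conditions $i\in\{c,d\}$ and $j\in\{a,b\}$ implies both $i\sim j$ and a clash. For fixed $(a,b)$, only $O(q)$ pairs satisfy both conditions, since one point is then $i$ and the other is a neighbour of $a$ or $b$. Up to a negligible matrix, the clashing part is therefore the sum of the indicator matrices of the two conditions. Each of these contributes $2z^Th$. Hence
\[
 \sideset{}{^*}\sum f_{ab}f_{cd}A_{m(a,b),m(c,d)}\geq-r\|z\|^2-4z^Th-O(q)\|f\|^2.
\]

\emph{The other two summands of $\con$.} As $f$ is symmetric, they contribute equally. Let $w=w(a,b,c,d)$ be the number of pairs $(i,j)$ with
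\[
 i\sim j,\qquad a\sim i,\quad c\sim i,\qquad b\sim j,\quad d\sim j.
\]
For pairs that do not clash, $w=A_{m(a,c),m(b,d)}$. The sum of $f_{ab}f_{cd}\,w$ over all free pairs is $\|W\|^2$. It remains to show that the clashing pairs contribute $O(q\|f\|^2+\|h\|^2)$.

If $a\sim d$ and $w>0$, then \eqref{noC4}, applied to $a,i,j,d$, gives $a=j\sim b$ or $d=i\sim c$. Neither is possible for free pairs. So $w=0$ if $a\sim d$, and likewise if $b\sim c$.

If $a=d$, then $j=m(a,b)$, $i=m(a,j)$ and $c\sim i$. The case $b=c$ is similar, so these two cases together give a negligible matrix. In both of them $D_{ac}=D_{bd}=0$.

The remaining clashes have the indicator $D_{ac}+D_{bd}-D_{ac}D_{bd}$. The matrix $wD_{ac}D_{bd}$ is negligible. Indeed, for fixed $(a,b)$ there are $q+1$ choices of $j\sim b$, each determines $i=m(a,j)$, and ($\ast$) then leaves at most two choices for each of $c$ and $d$. Finally, since $Y_{jj}=0$,
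\[
 \sum_{a,b,c,d}f_{ab}f_{cd}\,w\,D_{ac}=\sum_j\ \sum_{a,c\in R\setminus\{j\}}Y_{ja}Y_{jc}\,D_{ac}\,\big|\{i: i\sim a,\ i\sim c,\ i\sim j\}\big|.
\]
For fixed $j$, the inner sum is the quadratic form of a nonnegative symmetric matrix. Its row sums are at most $2$, by ($\ast$) with $i=m(a,j)$. The total is thus at most $2\|Y\|^2$ in absolute value, and the same holds with $D_{bd}$ in place of $D_{ac}$. Now \eqref{normY} completes the proof of \eqref{conbound}.
\end{proof}

\subsection{The resulting bound}
\begin{thm}\label{thm:las}
For all prime powers $q$ we have $\las(\ER(q))\geq q^{3/2}-O(q^{4/3})$.
\end{thm}
\begin{proof}
It suffices to treat large $q$. The solution \eqref{moments} is nonnegative, and its objective value is $q^2(1-2\varepsilon)/(r+1)=q^{3/2}-O(q^{4/3})$ once $C_0$ is fixed. We show that $L(F^2)\geq0$.

Let $v_k=g+2p_kh$, and note that $\one^Tv_k=P'(p_k)$. We combine Propositions \ref{prop:identity} and \ref{prop:edge} with \eqref{Kbounds} and with the inequality $2p^3v^Tz\geq-\frac12\varepsilon p\|v\|^2-2\varepsilon^{-1}p^5\|z\|^2$. Since $p_k\leq1/r$ and $rp_k\to1$, this gives
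\begin{align*}
 L_{p_k}(F^2)\geq{}&P(p_k)^2-\frac{P'(p_k)^2}{r^4}+\frac{\varepsilon p_k}2\|v_k\|^2+\frac{\varepsilon^2}{r^2}\|f\|^2\\
 &-\frac2{\varepsilon r^5}\|z\|^2-\frac8{r^6}\|W\|^2-O(r^{-5})\big(\|h\|^2+\|z\|^2\big).
\end{align*}

We average this over $k$. The polynomial $P$ has degree at most two, and the $p_k$ have spacing $\varepsilon/(r+1)$. Interpolation at these three points gives
\[
 \sum_kP'(p_k)^2\leq O(r^2\varepsilon^{-2})\sum_kP(p_k)^2.
\]
As $r\varepsilon\to\infty$, the first two terms therefore have a nonnegative average. Moreover
\[
 \|v_1\|^2+\|v_2\|^2\geq\tfrac12\|v_1-v_2\|^2=\frac{2\varepsilon^2}{(r+1)^2}\|h\|^2,
\]
so for large $q$ the third term has average at least $\frac14\varepsilon^3r^{-3}\|h\|^2$.

To obtain $L(F^2)$, we add $3\varepsilon^{-1}r^{-5}$ times \eqref{colbound} and $4r^{-6}$ times \eqref{conbound}. The terms in $\|W\|^2$ cancel, and we are left with
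\[
 L(F^2)\geq\frac{\varepsilon^3r-O(1)}{\varepsilon r^3}\|f\|^2+\frac{\varepsilon^3r^2-O(1)}{4r^5}\|h\|^2+\frac{\varepsilon^{-1}-O(1)}{r^5}\|z\|^2.
\]
The constants in the terms $O(1)$ do not depend on $C_0$. Since $\varepsilon^3r=C_0^3$, we can fix $C_0$ so that the first coefficient is positive. The other two are then positive for large $q$.
\end{proof}

\begin{rem}
The proof of feasibility uses only that $A$ is a symmetric $0/1$-matrix satisfying \eqref{plane}. It therefore applies to the graph of any polarity of any projective plane of order $q$. There it gives $\las\geq(1-O(q^{-1/6}))|R|/\sqrt q$, where $R$ is the set of non-absolute points.
\end{rem}

\section{Concluding remarks}
In Section \ref{sec:theta} we determined $\vartheta'(\ER(q))$ exactly for odd squares $q$, and up to $O(q^{1/4})$ for all odd $q$. Solving \eqref{thetaPrime} for larger instances can thus improve on the closed form \eqref{U} only by this error term. In Section \ref{sec:las} we showed that the second Lasserre level cannot prove $\alpha(\ER(q))\leq cq^{3/2}$ for any fixed $c<1$ once $q$ is large. These are lower bounds on relaxations, and they do not produce larger stable sets.

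Two questions are left open. We have not shown that $U(q)-\vartheta'(\ER(q))$ stays bounded when $q$ is an odd non-square; by Theorem \ref{thm:lower}, this would follow from $\delta_q=O(q^{-1/2})$. We also do not know whether the higher fixed levels of the Lasserre hierarchy still have value $(1-o(1))q^{3/2}$ for odd $q$.

\end{document}
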